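# Adaptive Top-K for Sample-Efficient Learning: Tight Bounds for Fixed, Predetermined and Gradient-Dependent Sparsity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K sparsification with a time-varying level is usually analyzed through the training loss, but it is judged by test accuracy. This paper determines how much the schedule can change the number of training examples that are needed. We study linear classification in dimension $d$ with an $\ell_q$ margin, $1<q<2$, trained with exact gradients and without error compensation. Let $\alpha=2/q-1$. Firstly, the best schedule with $J$ distinct levels needs $\Theta(d^{\alpha(1-\alpha)/J})$ examples, even when the levels are tuned to the data. Secondly, the best predetermined schedule needs $\Theta((\log d)^\alpha)$ examples, while a simple gradient-dependent rule needs a number independent of $d$. Finally, we characterize the symmetric norms whose maximum margin can be reached by scheduling alone. Each can be reached within the communication budget of fixed Top-K, at no asymptotic cost in training loss.

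## I. Introduction

Communication is a major cost of distributed training. Top-K sparsification reduces it by keeping only the $k$ largest coordinates of each gradient [2]. Ruan et al. [1] let the level $k_t$ vary with the round, under a total budget $\sum_t k_t\le K$. Their method, AdapTop-K, uses a high level, then a low level, and then the high level again.

AdapTop-K is derived from a bound on the training loss, and its reported gains are in test accuracy. On separable data these two criteria can differ greatly. Every schedule drives the training loss to zero, but different schedules select different classifiers. We therefore ask *how many training examples a sparsity schedule can save, and how adaptive it must be to save them*.

In this paper, we answer this question with matching upper and lower bounds for linear classification. The main contributions are the following.

- We find the sample complexity of three classes of schedules. It is polynomial in $d$ for any fixed number of levels, polylogarithmic for predetermined schedules, and dimension-free for gradient-dependent rules. The bounds match up to constants (Theorem 1).

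- We give a necessary and sufficient condition for the maximum margin of a symmetric norm to be reachable by scheduling (Theorem 2). It suffices to adapt the level during a vanishing initial fraction of the run (Corollary 1).

- We show that AdapTop-K needs polynomially many examples for all values of its parameters. In long runs with the natural phase lengths, it obeys the same lower bound as fixed Top-K (Corollary 2).

## II. Related Work

Sparsity levels have been adapted by online learning [3], by detecting critical regimes [4], and by warm-up [5]. Sahu et al. [6] show that a hard threshold minimizes the total compression error of a fixed sequence of vectors. Wangni et al. [7] keep coordinates with magnitude-dependent probabilities and rescale them to remove the bias. These works do not determine the sample complexity of a schedule.

On separable data, gradient descent maximizes the $\ell_2$ margin [8], and coordinate descent with small steps maximizes the $\ell_1$ margin [9]. The closest earlier result is that of Gunasekar et al. [10]: steepest descent on the exponential loss maximizes the margin of its norm. This covers fixed Top-K, which is steepest descent in the $k$-support norm [11]. Our Lemmas 1 and 2 follow the argument of [9], [10], with a martingale term added for random levels. Later work treats homogeneous networks [12], controls the bias through mirror descent [13], and shows that other hyperparameter schedules affect it [14], [15].

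Margin bounds for $\ell_q$ norms are classical [16], and Ng [17] proved sample lower bounds for rotation-invariant algorithms. Approximation of symmetric norms by ordered norms is studied in [18]. Lemma 3(ii) below uses the classical comparison of $\ell_r$ with a Lorentz norm. To our knowledge, the lower bounds for classes of sparsity schedules, the resulting hierarchy, and the characterization of reachable margins are new.

## III. System Model

An example with features $\mathbf x\in\mathbb R^d$ and label $y=\pm1$ is represented by $\mathbf a=y\mathbf x$. The training loss and the margin of a model $\mathbf w$ are
$$F(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\langle\mathbf a_i,\mathbf w\rangle),\qquad m(\mathbf w)=\min_i\langle\mathbf a_i,\mathbf w\rangle .$$
We treat the exponential loss $\ell(x)=e^{-x}$, for which we set $\kappa=0$, and the logistic loss $\ell(x)=\log(1+e^{-x})$, for which we set $\kappa=n$.

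Let $\mathcal C_k$ keep the $k$ entries of largest magnitude, with ties broken by index, and write $\|\mathbf g\|_{[k]}=\|\mathcal C_k[\mathbf g]\|_2$. Training follows
$$\mathbf w_0=0,\qquad \mathbf w_{t+1}=\mathbf w_t+\eta\,\mathcal C_{k_t}[\mathbf g_t],\qquad \mathbf g_t=-\nabla F(\mathbf w_t),\tag{1}$$
with $k_t\in\{1,\dots,d\}$. Rounds with level zero do nothing and are not counted. Equation (1) is the noiseless case of the aggregate update analyzed in [1], with Top-K acting on the global gradient. It agrees with compression at each worker when the workers hold the same data.

A *rule* chooses the levels, possibly at random. We compare three classes.

1. *$J$-level rules* use at most $J$ distinct levels in a run. The levels and their order may depend on the data. Fixed Top-K has $J=1$, and AdapTop-K has $J=2$.
2. *Predetermined rules* may use any levels, but choose them without reference to the data or their distribution.
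3. *Unrestricted rules* are subject to neither condition.

Fix $q\in(1,2)$, and put $r=q/(q-1)$ and $\alpha=2/q-1=1-2/r$. Let $\mathcal P_\rho$ be the set of distributions $\mathcal D$ for which some $\mathbf u$ with $\|\mathbf u\|_q\le1$ satisfies
$$\|\mathbf a\|_r\le1\quad\text{and}\quad\langle\mathbf a,\mathbf u\rangle\ge\rho\qquad\text{almost surely.}$$
The test error is $\mathrm{err}(\mathbf w)=\Pr_{\mathbf a\sim\mathcal D}[\langle\mathbf a,\mathbf w\rangle\le0]$. With $n$ independent training examples, the design problem for a class $\mathcal R$ is
$$\mathcal E(\mathcal R)=\inf_{\text{rule}\in\mathcal R}\ \sup_{\mathcal D\in\mathcal P_\rho}\ \mathbb E[\mathrm{err}(\mathbf w_T)].$$

## IV. Proposed Algorithm

We first analyze arbitrary level sequences and state the main theorem. We then construct the rules that attain it. All proofs are in the appendix.

### A. Convergence and Sample Complexity Analysis

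For a norm $N$ with dual $N^*$, let $\rho_N=\max_{N(\mathbf w)\le1}m(\mathbf w)$. We write $\rho_2$ in the Euclidean case.

**Assumption 1** (Separability and Stepsize). We have $\rho_2>0$ and $\eta\max_i\|\mathbf a_i\|_2^2\le1/2$.

On $\mathcal P_\rho$ we have $\rho_2\ge\rho$, and the assumption holds whenever $\eta\le d^{-\alpha}/2$. Define
$$F_t=F(\mathbf w_t),\quad \Lambda_t=\log\frac1{F_t},\quad G_t=\frac1n\sum_i|\ell'(\langle\mathbf a_i,\mathbf w_t\rangle)|,\quad D_t=\eta\|\mathbf g_t\|_{[k_t]}^2 .$$
The vector $\mathbf h_t=\mathbf g_t/G_t$ is a convex combination of the examples. Hence $N^*(\mathbf h_t)\ge\rho_N$ for every norm $N$.

**Lemma 1** (Progress under Any Schedule). Under Assumption 1, every level sequence satisfies
$$\frac{F_t}{1+\kappa F_t}\le G_t\le F_t\le1,\qquad \Big(1-\frac{G_t}2\Big)D_t\le F_t-F_{t+1}\le D_t,\tag{2}$$
$$\sum_{t<T}\frac{D_t}{G_t}\le\Lambda_T+\kappa+1,\qquad F_T\le\frac{2d(1+\kappa)^2}{\eta\rho_2^2T}.\tag{3}$$
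Moreover, $m(\mathbf w_T)\ge\Lambda_T-\log(2n)$ whenever the right side is nonnegative.

Let $T_0=8(1+\kappa)^2e^{\kappa^2}dn^2/(\eta\rho^2)$. For the exponential loss this is just $8dn^2/(\eta\rho^2)$. On $\mathcal P_\rho$, Lemma 1 shows that for $T\ge T_0$,
$$\Lambda_T\ge\kappa^2+2\log(2n)\ge\kappa+1,\qquad m(\mathbf w_T)\ge\Lambda_T/2.\tag{4}$$

**Theorem 1** (Sample Complexity of Sparsity Schedules). Fix $q\in(1,2)$ and $J\ge1$, and set
$$Q=\begin{cases}d^{\alpha(1-\alpha)/J}&\text{for $J$-level rules},\\ (\log d)^\alpha&\text{for predetermined rules},\\ 1&\text{for unrestricted rules}.\end{cases}$$
There are $c,C>0$, depending only on $q$ and $J$, with the following property. Let $0<\rho\le c$, $d\ge d_0(q,J,\rho)$, $0<\eta\le d^{-\alpha}/2$ and $T\ge T_0$. Then each of the three classes satisfies
$$\mathcal E(\mathcal R)\le C\sqrt{\frac{Q}{\rho^2n}}\ \text{ for all }n,\qquad \mathcal E(\mathcal R)\ge c\ \text{ for }\ C\le n\le\frac{cQ}{\rho^2}.$$

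Thus $\Theta(Q/\rho^2)$ examples are necessary and sufficient for a small constant error. The lower bounds allow any communication budget. The bound for $J$-level rules holds even if the rule knows $\mathcal D$.

### B. The Proposed Random-Threshold Top-K Algorithm

Suppose that, given the past, $k_t$ is drawn from a distribution $p(\mathbf g_t)$. The mean update direction is $\bar{\mathbf v}(\mathbf g)=\sum_kp_k(\mathbf g)\,\mathcal C_k[\mathbf g]$. We call the rule *$\Gamma$-aligned* with a norm $N$ if
$$N(\bar{\mathbf v}(\mathbf g))\,N^*(\mathbf g)\le\Gamma\,\langle\mathbf g,\bar{\mathbf v}(\mathbf g)\rangle\qquad\text{for all }\mathbf g\ne0.\tag{5}$$
Necessarily $\Gamma\ge1$. If $\Gamma=1$, the mean update is a steepest descent direction for $N$.

**Lemma 2** (Norm Bound for Aligned Rules). Fix a sample satisfying Assumption 1. Under a $\Gamma$-aligned rule,
$$N(\mathbf w_T-\mathbf U_T)\le\frac{\Gamma}{\rho_N}\,(\Lambda_T+\kappa+1+W_T),$$
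where $\mathbf U_T$ and $W_T$ are martingales with $\mathbb E\|\mathbf U_T\|_2^2\le2\eta$ and $\mathbb EW_T^2\le1$.

**Lemma 3** (Three Aligned Rules). The following rules are $\Gamma$-aligned with $\ell_q$.

(i) Let $L_i=\lceil d^{(i-\alpha)/J}\rceil$ for $i=1,\dots,J$. In each round, draw $i$ with probability proportional to $L_i^{-\alpha}$ and use level $L_i$. Then $\Gamma^2\le3J^2d^{\alpha(1-\alpha)/J}$.

(ii) In each round, draw $k_t$ with $\Pr[k_t\ge j]=j^{-\alpha}$ for $j\le d$. Then $\Gamma^2\le(1+\log d)^\alpha$.

(iii) In each round, draw $\xi_t$ uniformly from $(0,1)$ and set
$$k_t=\#\{j:\ |g_{t,j}|\ge\xi_t^{1/(r-2)}\|\mathbf g_t\|_\infty\}.\tag{6}$$
Then $\Gamma=1$.

Rule (6) changes only the number of coordinates sent, yet it reaches the maximum $\ell_q$ margin. The next theorem identifies all symmetric norms for which this is possible. A norm is *symmetric* if it is invariant under permutations and sign changes.

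**Theorem 2** (Margins Reachable by Scheduling). For a symmetric norm $N$, the following are equivalent.

(a) For every sample and stepsize satisfying Assumption 1, some level sequence gives $m(\mathbf w_t)/N(\mathbf w_t)\to\rho_N$.

(b) $N^*(\mathbf g)\le N^*(\mathbf g')$ whenever $\|\mathbf g\|_{[k]}\le\|\mathbf g'\|_{[k]}$ for all $k$.

(c) Some rule is $1$-aligned with $N$.

Under a rule as in (c), almost surely $m(\mathbf w_t)/N(\mathbf w_t)\ge\rho_N-O(1/\log t)$.

For $d\ge2$, the reachable $\ell_p$ margins are therefore exactly those with $1\le p\le2$. The endpoints are reached by $k=1$ and $k=d$. For $p>2$, the vectors $\mathbf g=(1,1,0,\dots)/\sqrt2$ and $\mathbf g'=(1,0,\dots)$ violate (b).

Algorithm 1 fits rule (6) into the budget $K=kT$ of fixed Top-K.

> **Algorithm 1: Random-Threshold Top-K**
>
> **Input:** horizon $T$, average level $k$, stepsize $\eta$, exponent $q$.
>
> 1. Set $\mathbf w_0=0$ and $\tau=\lfloor T/\max\{d,\log T\}\rfloor$.
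> 2. Perform $\tau$ updates (1), choosing each level by (6).
> 3. Perform $T-d\tau$ updates (1) with level $k$.
>
> **Output:** the last iterate $\hat{\mathbf w}$.

It uses at most $T$ rounds and sends at most $d\tau+k(T-d\tau)\le kT$ coordinates.

**Corollary 1** (Choosing the Margin at No Asymptotic Cost). Fix a sample satisfying Assumption 1, and let $\mathbf w_T^{\rm fix}$ be the result of $T$ rounds at level $k$. With $N=\ell_q$, almost surely as $T\to\infty$,
$$\frac{m(\hat{\mathbf w})}{N(\hat{\mathbf w})}\ge\rho_N-O\Big(\frac{\log\log T}{\log T}\Big),\qquad F(\hat{\mathbf w})\le(1+o(1))\,F(\mathbf w_T^{\rm fix}).$$
The same holds for any norm satisfying the conditions of Theorem 2, with its $1$-aligned rule used in Step 2.

## V. Evaluation

Our comparison is analytical. AdapTop-K uses level $(1-\gamma)k$ for $t\in[\hat t/2,(\hat t+T)/2)$ and level $(1+\gamma)k$ otherwise, where we take both levels to lie in $\{1,\dots,d\}$. In [1], $\hat t$ is given by a formula independent of $T$ and is also treated as a hyperparameter.

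**Corollary 2** (Sample Complexity of AdapTop-K). AdapTop-K obeys the lower bound of Theorem 1 with $J=2$. If $\hat t$ is constant, or is a fixed positive fraction of $T$, then for all sufficiently large $T$ it obeys the lower bound with $J=1$.

Table I gives the case $q=4/3$. Two levels can reduce the sample size from $d^{1/4}$ to $d^{1/8}$. Interleaving them achieves this reduction, while the phases in Corollary 2 do not.

**Table I.** Worst-case sample size for small constant error, with $q=4/3$ and $\rho$ fixed.

| Method | Examples needed |
|---|---|
| Fixed Top-K with the best $k$ | $\Theta(d^{1/4})$ |
| AdapTop-K, long runs as in Corollary 2 | $\Omega(d^{1/4})$ |
| Best two-level rule | $\Theta(d^{1/8})$ |
| Best predetermined rule | $\Theta(\sqrt{\log d})$ |
| Random threshold (6) | $\Theta(1)$ |

## VI. Conclusion

A sparsity schedule determines which separating classifier is learned. Each additional level lowers the exponent of $d$ in the sample complexity, and a predetermined power law makes the dependence polylogarithmic. Removing the dependence on $d$ requires a rule that uses the data. These results concern exact global gradients. Mini-batch noise, separate compression of heterogeneous workers, and error compensation are not covered.

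## VII. Appendix

Below, $C$ denotes constants that depend only on $q$ and $J$. Constants hidden in $O(\cdot)$ may depend on the sample, on $\eta$ and on the random draws, but not on time.

### A. Proof for Lemma 1

For the exponential loss, $G_t=F_t$. For the logistic loss, $|\ell'|=1-e^{-\ell}$ lies in $[\ell/(1+\ell),\ell]$, and each individual loss is at most $nF_t$. This gives the bounds on $G_t$.

Both losses satisfy $0\le\ell''\le|\ell'|$, so $|\ell'(x+\delta)|\le e^{|\delta|}|\ell'(x)|$. Assume inductively that $F_t\le1$, and let $R=\max_i\|\mathbf a_i\|_2$. One step changes each $\langle\mathbf a_i,\mathbf w\rangle$ by at most $\eta R^2G_t\le1/2$. The first-order change of $F$ is $-D_t$. The Taylor remainder lies between $0$ and $\frac12e^{1/2}G_t\eta R^2D_t\le G_tD_t/2$. This proves (2) and gives $F_{t+1}\le1$.

In particular $D_t/2\le F_t-F_{t+1}$, so $\sum_tD_t\le2$ and
$$\frac{D_t}{G_t}\le\frac{F_t-F_{t+1}}{G_t}+\frac{D_t}2\le(F_t-F_{t+1})\Big(\frac1{F_t}+\kappa+1\Big).$$
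Summing, with $(F_t-F_{t+1})/F_t\le\log(F_t/F_{t+1})$, gives the first part of (3). Since $\|\mathbf h_t\|_{[k_t]}^2\ge\rho_2^2/d$,
$$\frac1{F_{t+1}}-\frac1{F_t}\ge\frac{D_t}{2F_t^2}\ge\frac{\eta\rho_2^2}{2d(1+\kappa)^2},$$
which gives the second part.

Finally, let $m=m(\mathbf w_T)$ and suppose $nF_T\le1/2$. Then $\ell(m)\le1/2$, so $m>0$ and $e^{-m}/2\le\ell(m)\le nF_T$. ∎

### B. Proof for Lemma 2

Let $\mathbb E_t$ denote expectation given the past, and put $\bar{\mathbf v}_t=\bar{\mathbf v}(\mathbf g_t)$. Define
$$\mathbf U_T=\eta\sum_{t<T}(\mathcal C_{k_t}[\mathbf g_t]-\bar{\mathbf v}_t),\qquad W_T=\sum_{t<T}\frac{\mathbb E_tD_t-D_t}{G_t}.$$
We have $\|\eta\,\mathcal C_{k_t}[\mathbf g_t]\|_2^2=\eta D_t$ and $(D_t/G_t)^2=\eta\|\mathbf h_t\|_{[k_t]}^2D_t\le D_t/2$. Orthogonality of martingale increments and $\sum_tD_t\le2$ give the moment bounds.

By (5) and $N^*(\mathbf g_t)\ge G_t\rho_N$,
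$$\eta N(\bar{\mathbf v}_t)\le\frac{\Gamma}{\rho_N}\cdot\frac{\mathbb E_tD_t}{G_t}.$$
Now sum over $t$, and use $\mathbf w_T-\mathbf U_T=\eta\sum_{t<T}\bar{\mathbf v}_t$ together with (3). ∎

### C. Proof for Lemma 3

Under rule (iii), coordinate $j$ is kept with probability $(|g_j|/\|\mathbf g\|_\infty)^{r-2}$. Thus $\bar v_j$ is proportional to $g_j|g_j|^{r-2}$. This is the equality case of Hölder's inequality, so $\Gamma=1$.

Under rules (i) and (ii), $\bar{\mathbf v}$ is a positive multiple of $\mathbf v=\sum_k\omega_k\mathcal C_k[\mathbf g]$ for fixed weights $\omega_k\ge0$. Put $A(\mathbf x)^2=\sum_k\omega_k\|\mathbf x\|_{[k]}^2$. Then $\langle\mathbf g,\mathbf v\rangle=A(\mathbf g)^2$, and Cauchy–Schwarz gives $\langle\mathbf x,\mathbf v\rangle\le A(\mathbf x)A(\mathbf g)$. If
$$c_1\|\mathbf x\|_r\le A(\mathbf x)\le c_2\|\mathbf x\|_r\quad\text{for all }\mathbf x,$$
then $\|\mathbf v\|_q\le c_2A(\mathbf g)$, and (5) holds with $\Gamma=c_2/c_1$. Write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the sorted magnitudes of $\mathbf x$.

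*Rule (ii).* Here $A(\mathbf x)^2=\sum_jj^{-\alpha}x_{(j)}^2$. Hölder's inequality gives $A(\mathbf x)^2\le(1+\log d)^\alpha\|\mathbf x\|_r^2$. Conversely, suppose $A(\mathbf x)=1$. The first $j$ terms give $j^{1-\alpha}x_{(j)}^2\le1$, so $x_{(j)}^{r-2}\le j^{-\alpha}$. Hence $\|\mathbf x\|_r^r\le\sum_jj^{-\alpha}x_{(j)}^2=1$.

*Rule (i).* Here $A(\mathbf x)^2=\sum_iL_i^{-\alpha}\|\mathbf x\|_{[L_i]}^2\le J\|\mathbf x\|_r^2$, again by Hölder. Conversely, suppose $A(\mathbf x)=1$, so that $\|\mathbf x\|_{[L_i]}^2\le L_i^\alpha$. Put $\Delta=d^{1/J}$ and $Q=\Delta^{\alpha(1-\alpha)}$. For each $i$, consider two groups of entries.

- The entries with rank in $[\Delta^{i-1},L_i]$ have sum of squares at most $L_i^\alpha$, and each square is at most $L_i^\alpha/\Delta^{i-1}$. By $\|\mathbf y\|_r\le\|\mathbf y\|_2^{1-\alpha}\|\mathbf y\|_\infty^\alpha$, their squared $\ell_r$ norm is at most $(L_i/\Delta^{i-1})^\alpha\le2Q$.
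- The entries with rank in $(L_i,\Delta^i]$ have squares at most $L_i^{\alpha-1}$. Their squared $\ell_r$ norm is at most $(\Delta^i/L_i)^{1-\alpha}\le Q$.

These groups cover all ranks. Since $r\ge2$, we get $\|\mathbf x\|_r^2\le3JQ$. ∎

### D. Proof for Theorem 1: Upper Bounds

Use the rule of Lemma 3 that belongs to the class, so that $\Gamma^2\le CQ$. Apply Lemma 2 with $N=\ell_q$, and put $X=|W_T|+\|\mathbf U_T\|_q$. Since $\|\cdot\|_q^2\le d^\alpha\|\cdot\|_2^2$, we have $\mathbb E[X^2\mid\text{sample}]\le4$. By (4),
$$B:=\frac{\|\mathbf w_T\|_q}{m(\mathbf w_T)}\le\frac{2\Gamma}\rho(2+X).$$
Hence $\mathbb E[B^2\mid\text{sample}]\le b^2$, where $b=8\Gamma/\rho$.

For $s>0$, let $Z_s$ be the supremum of $\mathrm{err}(\mathbf u)$ over all $\mathbf u$ with $\|\mathbf u\|_q\le s$ and $m(\mathbf u)\ge1$, with $Z_s=0$ if there is none. For data in the unit $\ell_r$ ball, the linear class $\{\|\mathbf u\|_q\le s\}$ has Rademacher complexity at most $s\sqrt{(r-1)/n}$ [16]. Symmetrization and contraction for the ramp loss therefore give $\mathbb EZ_s\le2s\sqrt{(r-1)/n}$.

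If $B\le s$, then $\mathrm{err}(\mathbf w_T)\le Z_s$. Conditionally on the sample, $\Pr[B>2^{i-1}b]\le4^{1-i}$. Therefore
$$\mathbb E[\mathrm{err}(\mathbf w_T)]\le\mathbb EZ_b+\sum_{i\ge1}4^{1-i}\,\mathbb EZ_{2^ib}\le\frac{80\,\Gamma\sqrt{r-1}}{\rho\sqrt n}.\qquad∎$$

### E. Proof for Theorem 1: Lower Bounds

Each example will be a signal plus noise. We choose their shapes so that, at the levels the rule uses, fitting the noise is faster than fitting the signal.

**Step 1: The distributions.** By [19, Theorem 4.6.1], the singular values of a $\nu\times n$ matrix of independent random signs lie in $\sqrt\nu\pm C'(\sqrt n+x)$ with probability at least $1-2e^{-x^2}$, where $C'$ is absolute. So there is an absolute integer $C_0$ such that, for $\nu=C_0n$, they lie in $[\sqrt\nu/2,2\sqrt\nu]$ with probability at least $0.9$.

Let $\mathbf v_1,\dots,\mathbf v_\nu$ be copies of one vector placed on disjoint supports. Write $\mathbf V(\mathbf x)=\sum_lx_l\mathbf v_l$ and $\mathbf V=\mathbf V(\mathbf 1)$, and normalize so that $\|\mathbf V\|_r=1/2$. Take $H\le J+1$ signal vectors $\mathbf z_j$ with $\|\mathbf z_j\|_r=H\rho\le1/2$. Their supports are disjoint from each other and from that of $\mathbf V$. An example is
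$$\mathbf a=\mathbf z_j+\mathbf V(\boldsymbol\zeta),$$
where the *type* $j$ and the sign vector $\boldsymbol\zeta\in\{\pm1\}^\nu$ are uniform and independent.

Then $\|\mathbf a\|_r\le1$. The average of the $H$ unit $\ell_q$ vectors dual to the signals has margin $\rho$. So this distribution is in $\mathcal P_\rho$.

Call the sample *good* if the matrix with columns $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ obeys the singular value bounds and every type occurs at least $n/(2H)$ times. By Chebyshev's inequality, this has probability at least $0.8$ when $n\ge40H^2$. Steps 2 and 3 assume a good sample.

**Step 2: The signal grows slowly.** The noise part of $\mathbf h_t$ is $\mathbf V(\mathbf x)$, where $\mathbf x=\sum_i\lambda_i\boldsymbol\zeta_i$ for a probability vector $\lambda$. Thus $\|\mathbf x\|_2^2\ge\nu/(4n)$.

The quantity $\|\mathbf V(\mathbf x)\|_{[k]}^2$ is a maximum of linear functions of $(x_1^2,\dots,x_\nu^2)$, and it is symmetric in these variables. Replacing them by their mean cannot increase it. Hence
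$$\|\mathbf h_t\|_{[k]}^2\ge\beta_k:=\frac{\|\mathbf V\|_{[k]}^2}{4n}.$$

Define $\bar F_0=1$ and
$$\bar F_{t+1}=\bar F_t-\frac{\eta\beta_{k_t}}2\Big(\frac{\bar F_t}{1+\kappa\bar F_t}\Big)^2 .$$
Given the levels, this sequence depends neither on the signals nor on the sample. Since $\eta\beta_k\le1/2$, the right side is increasing in $\bar F_t\in[0,1]$. So (2) gives $F_t\le\bar F_t$ by induction. Using (4),
$$\sum_{t<T}\eta\beta_{k_t}\bar F_t=2\sum_{t<T}(\bar F_t-\bar F_{t+1})\Big(\frac1{\bar F_t}+2\kappa+\kappa^2\bar F_t\Big)\le2\Lambda_T+6\kappa^2\le8\Lambda_T.\tag{7}$$

On the support of $\mathbf z_j$, the vector $\mathbf g_t$ equals $\mathbf z_j$ times a number in $[0,F_t]$. Consequently,
$$\langle\mathbf z_j,\mathbf w_T\rangle\le\eta\sum_{t<T}F_t\|\mathbf z_j\|_{[k_t]}^2\le8\sigma_j\Lambda_T,\qquad \sigma_j:=\frac{\sum_{t<T}\bar F_t\|\mathbf z_j\|_{[k_t]}^2}{\sum_{t<T}\bar F_t\beta_{k_t}}.\tag{8}$$

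**Step 3: A small signal forces test errors.** Let $\epsilon=1/(4\sqrt{128HC_0})$. We claim that
$$\langle\mathbf z_j,\mathbf w_T\rangle\le\epsilon\Lambda_T\ \text{ for some }j\quad\Longrightarrow\quad\mathrm{err}(\mathbf w_T)\ge\frac1{7H}.\tag{9}$$

Put $\theta_l=\langle\mathbf v_l,\mathbf w_T\rangle$. By (4), every training example of type $j$ has $\langle\boldsymbol\zeta_i,\boldsymbol\theta\rangle\ge\Lambda_T/4$. The upper bound on the singular values gives
$$4\nu\|\boldsymbol\theta\|_2^2\ge\frac n{2H}\cdot\frac{\Lambda_T^2}{16},\qquad\text{that is,}\qquad\|\boldsymbol\theta\|_2\ge4\epsilon\Lambda_T.$$

For fresh signs, $Y=\langle\boldsymbol\zeta,\boldsymbol\theta\rangle$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\big[Y<-\|\boldsymbol\theta\|_2/4\big]\ge\tfrac16\big(\tfrac{15}{16}\big)^2>\tfrac17.$$
On this event, a fresh example of type $j$ is misclassified. This proves (9).

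**Step 4: The shapes.** By (8) and (9), it remains to arrange that, with constant probability, the sample is good and $\sigma_j\le C\rho^2n/Q$ for some $j$. We then take $c$ so small that $n\le cQ/\rho^2$ implies $8\sigma_j\le\epsilon/2$.

A *flat block* of size $b$ has $b$ equal positive entries. If its $\ell_r$ norm is one, its squared $[k]$-norm is
$$\phi_b(k)=b^{\alpha-1}\min\{k,b\}.$$
A concatenation of flat blocks whose sizes are multiples of $\nu$ splits into $\nu$ identical parts, so it can serve as $\mathbf V$.

*Unrestricted rules.* Take $H=1$, and let the signal $\mathbf z$ and the vector $\mathbf V$ be flat blocks of size $\nu$. They fit in $\mathbb R^d$ for large $d$. For every $k$ we have $\|\mathbf z\|_{[k]}^2=16\rho^2n\beta_k$, so $\sigma=16\rho^2n$.

*$J$-level rules.* Take $H=J+1$ and $\Delta=d^{1/J}$. For $j=0,\dots,J$, let $\mathbf z_j$ be a flat block of size $b_j=\lceil\Delta^j/(4H)\rceil$. Let $\mathbf V$ consist of $J$ flat blocks of equal $\ell_r$ norm. The size $e_i$ of block $i$ is a multiple of $\nu$ in $[\Delta^{i-\alpha},2\Delta^{i-\alpha}]$.

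For large $d$ we have $\nu\le C_0cQ/\rho^2\le\Delta^{1-\alpha}$, so these sizes exist. Also for large $d$, they increase with $i$, and all blocks fit in $\mathbb R^d$. We have
$$\beta_k\ge\frac1{16Jn}\max_i\phi_{e_i}(k).$$
Put $e_0=1$ and $e_{J+1}=\infty$. Then
$$k\ge e_{j+1}\ \Longrightarrow\ \frac{\phi_{b_j}(k)}{\phi_{e_{j+1}}(k)}\le\Big(\frac{b_j}{e_{j+1}}\Big)^{\alpha}\le\frac CQ,$$
$$k<e_j\ \Longrightarrow\ \frac{\phi_{b_j}(k)}{\phi_{e_j}(k)}\le\Big(\frac{e_j}{b_j}\Big)^{1-\alpha}\le\frac CQ.$$
Hence $\|\mathbf z_j\|_{[k]}^2\le C\rho^2n\beta_k/Q$ for every $k\notin[e_j,e_{j+1})$.

These $J+1$ intervals are disjoint. In every run, one of them contains none of the levels used, and the corresponding type has $\sigma_j\le C\rho^2n/Q$. Thus a single distribution defeats all $J$-level rules.

*Predetermined rules.* Take $H=1$, and let
$$S=\lfloor\log_2(d/(2\nu))\rfloor,\qquad \mathcal B=\{\nu,2\nu,\dots,2^{S-1}\nu\}.$$
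For large $d$ we have $S\ge\frac12\log d$. Let $\mathbf V$ contain one flat block of each size in $\mathcal B$, all with $\ell_r$ norm $S^{-1/r}/2$. It occupies at most $d/2$ coordinates, and
$$\beta_k\ge\frac{S^{\alpha-1}}{16n}\max_{b\in\mathcal B}\phi_b(k).$$

Let the signal $\mathbf z^{(b)}$ be a flat block whose size $b$ is drawn uniformly from $\mathcal B$ before training. As a function of $b$, $\phi_b(k)$ equals $b^\alpha$ for $b\le k$ and $kb^{\alpha-1}$ for $b>k$. Both parts are geometric along $\mathcal B$, so $\sum_b\phi_b(k)\le C\max_b\phi_b(k)$. Therefore, for every $k$,
$$\mathbb E_b\|\mathbf z^{(b)}\|_{[k]}^2=\frac{\rho^2}S\sum_{b\in\mathcal B}\phi_b(k)\le\frac{C\rho^2n}{S^\alpha}\,\beta_k.$$

Condition on the level sequence, which is independent of $b$ and of the signs. The weights $\bar F_t$ are then fixed, so $\mathbb E_b\,\sigma\le C\rho^2n/S^\alpha$. By Markov's inequality, $\sigma\le2C\rho^2n/S^\alpha$ for at least half of the values of $b$. Goodness depends only on the signs. The expected error, averaged over $b$, is therefore at least $\frac12\cdot0.8\cdot\frac17$, and some fixed $b$ attains this bound. ∎

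### F. Proof for Theorem 2

We first restate (b) in differential form, as in the Schur–Ostrowski criterion [20]. Let $O=\{g_1>\dots>g_d>0\}$. The map $\mathbf y(\mathbf g)=(\|\mathbf g\|_{[k]}^2)_{k\le d}$ squares the entries and then takes partial sums. It is a diffeomorphism from $O$ onto an open convex cone.

Write $N^*=\psi\circ\mathbf y$ on $O$, where $\psi$ is locally Lipschitz. At points of differentiability,
$$\nabla N^*(\mathbf g)=2\sum_k\partial_k\psi(\mathbf y(\mathbf g))\,\mathcal C_k[\mathbf g],$$
and the vectors $\mathcal C_k[\mathbf g]$ are linearly independent. A locally Lipschitz function on an open convex set is coordinatewise nondecreasing exactly when its gradient is nonnegative almost everywhere. By symmetry and continuity, (b) is therefore equivalent to the following.

(b′) For almost every $\mathbf g$, the gradient $\nabla N^*(\mathbf g)$ lies in the cone generated by $\mathcal C_1[\mathbf g],\dots,\mathcal C_d[\mathbf g]$.

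*(a) implies (b′).* Let $N^*$ be differentiable at $\mathbf g\ne0$, and train on the single example $\mathbf a_1=\mathbf g$. Every iterate lies in the above cone, which is closed. By (a), a limit point $\mathbf x$ of $\mathbf w_t/N(\mathbf w_t)$ satisfies $N(\mathbf x)=1$ and $\langle\mathbf g,\mathbf x\rangle=N^*(\mathbf g)$. Hence $\mathbf x=\nabla N^*(\mathbf g)$.

*(b′) implies (c).* Where (b′) holds, normalize the cone coefficients to a probability vector $p(\mathbf g)$. Then (5) holds with $\Gamma=1$.

Any other $\mathbf g\ne0$ is a limit of such points $\mathbf g^{(s)}$, chosen with distinct magnitudes in the tie-broken order of $\mathbf g$. Then $\mathcal C_k[\mathbf g^{(s)}]\to\mathcal C_k[\mathbf g]$ for every $k$. Define $p(\mathbf g)$ as a limit point of $p(\mathbf g^{(s)})$. Inequality (5) passes to the limit.

*(c) implies (a).* The martingales of Lemma 2 are bounded in $L^2$, so their paths are almost surely bounded. Lemmas 1 and 2 give
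$$\log t-O(1)\le m(\mathbf w_t)\le\rho_NN(\mathbf w_t)\le m(\mathbf w_t)+O(1).$$
This proves (a) and the stated rate. ∎

### G. Proof for Corollary 1

By (3), step $t$ has length $O(1/t)$. Step 3 of the algorithm therefore moves the model by $O(\log(T/\tau))=O(\log\log T)$. Since $N(\mathbf w_\tau)=\Omega(\log T)$, the margin bound follows from Theorem 2 at time $\tau$.

For the loss, (2) and (3) give, for every schedule,
$$\frac1{F_{t+1}}-\frac1{F_t}=(1+O(1/t))\,\eta\|\mathbf h_t\|_{[k_t]}^2.\tag{10}$$
Let $N_k$ be the norm dual to $\|\cdot\|_{[k]}$, and put $\mu=\rho_{N_k}$. We have $\|\mathbf h_t\|_{[k]}\ge\mu$, and Step 3 lasts $(1-o(1))T$ rounds. Hence $1/F(\hat{\mathbf w})\ge(1-o(1))\eta\mu^2T$.

Now consider fixed Top-K, and put $y_t=\|\mathbf h_t\|_{[k]}\ge\mu$. Since $N_k(\mathcal C_k[\mathbf g])\le\|\mathbf g\|_{[k]}$, Lemma 1 gives
$$\sum_{t<T}\eta G_ty_t^2\le m(\mathbf w_T)+O(1)\le\mu N_k(\mathbf w_T)+O(1)\le\mu\sum_{t<T}\eta G_ty_t+O(1).$$
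Thus $\sum_tG_t(y_t-\mu)<\infty$. By (2) and (10), $G_t=\Omega(1/t)$, so Kronecker's lemma yields $\sum_{t<T}(y_t-\mu)=o(T)$. As $y_t$ is bounded, (10) gives $1/F(\mathbf w_T^{\rm fix})=(1+o(1))\eta\mu^2T$. ∎

### H. Proof for Corollary 2

The first claim holds because AdapTop-K is a two-level rule.

If $\hat t$ is constant, the high-level rounds satisfy $\sum1/(t+1)=O(1)$. If $\hat t$ is a fixed positive fraction of $T$, the low-level rounds do. Call these rounds exceptional.

Use the distribution of Appendix E for $J=1$, and choose the type $j$ whose interval omits the non-exceptional level. On a good sample, (7) shows that the non-exceptional rounds contribute at most $\epsilon\Lambda_T/2$ to the first sum in (8). By (3), the exceptional rounds contribute $O(1)$, uniformly over samples. Since $\Lambda_T\to\infty$ uniformly, (9) applies for all large $T$. ∎
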